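\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\method}{\textsc{Cesp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sad}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Curvature Exploitation for Local Saddle Points:\\ A Proof by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent/ascent can be attracted to points that do not solve the min-max problem, even locally. Adolphs, Daneshmand, Lucchi and Hofmann added a curvature step to the method. Their main result is that the stable points of the new dynamics, with or without a preconditioner, are exactly the locally optimal saddles. We prove this by expanding one square and reading off the sign of its cross term, twice. The argument needs no spectral analysis of the Jacobian and no stability theorem. It also covers limits of trajectories, gives a linear rate on the whole neighbourhood considered in the original paper, and enlarges the escape radius. An example shows that the original non-degeneracy assumption needs a correction, and we work under the weakest possible one.
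\end{abstract}

\section{INTRODUCTION}

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^k}\max_{y\in\R^d} f(x,y)
\end{equation}
for a smooth objective with no convexity or concavity assumed. Write $z=(x,y)$. Simultaneous gradient descent/ascent follows the field
\[
g(z)=(g_x(z),g_y(z)):=(-\nabla_x f(z),\nabla_y f(z)),
\]
and may settle at a point where one player could still gain by a small move. The \method{} method of Adolphs et al.~\cite{adolphs} counters this with a step $v(z)$ along a direction of extreme curvature:
\begin{equation}\label{eq:update}
z_{t+1}=z_t+v(z_t)+\eta A_{z_t}g(z_t).
\end{equation}
Here $\eta>0$, and $A_z$ is symmetric positive definite. Plain \method{} has $A_z=I$; the general case is called linear-transformed.

The main theorem of \cite{adolphs}, stated there as Lemmas 7, 8 and 10, says that the stationary points of \eqref{eq:update} are exactly the locally optimal saddles and that all of them are stable. The authors conclude that a convergent run of \method{} solves the local problem. Their Lemma 9 adds that undesired stationary points of the gradient method are left in one step.

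We derive all of this from the identity
\begin{equation}\label{eq:square}
\boxed{\ \|w+\eta Ag\|_{A^{-1}}^2=\|w\|_{A^{-1}}^2+2\eta\,w^\top g+\eta^2\,g^\top Ag\ }
\qquad \|w\|_{A^{-1}}^2:=w^\top A^{-1}w,
\end{equation}
whose cross term does not involve $A$. For $w=v(z)$ the cross term is nonnegative, so the two parts of the step cannot cancel and the method can stop only where both vanish. For $w=z-z^*$, with $z$ near a locally optimal saddle $z^*$, it is negative and the method contracts.

One hypothesis has to be corrected. In \cite{adolphs} the Hessian blocks are required to be nonsingular only at points already known to be locally optimal. Read literally, the theorem is then false. Section~\ref{sec:undesired} gives a counterexample and shows that our version of the assumption admits every objective for which the original hypotheses and conclusion hold.

\section{RELATED WORK}

\paragraph{The Original Proof}
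The only earlier proof of the theorem that we know is the one in \cite{adolphs}. It has four parts. Stationary points are identified by a sign argument. Stability for $A_z=I$ is reduced to that of the gradient method, which is imported from \cite{mescheder,nagarajan}. For general $A_z$, the Jacobian is conjugated by a matrix square root, its complex eigenvalues are located by an argument from \cite{benzi}, and the principle of linearized stability is invoked. Escape is a separate computation ending in a quadratic inequality for the radius. The passage from stationary points to limits is not spelled out, and it needs an argument because the update can be discontinuous.

We keep two observations of \cite{adolphs}: that $v^\top g\ge0$, and that $v$ vanishes near a locally optimal saddle. The case $A=I$ of our Lemma~\ref{lem:cancel} is also essentially a line of their escape proof. The simplification comes from using the norm in \eqref{eq:square} throughout. The plain and transformed methods then need a single proof, and the imported stability result, the square root, the complex eigenvectors and the linearization principle all drop out.

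\paragraph{Contraction Estimates}
That a short step along a strongly monotone Lipschitz field contracts is classical \cite{zarantonello}, as is the monotonicity of the gradient field of a convex-concave function \cite{rockafellar}. Lemma~\ref{lem:contract} is a local instance of these ideas, proved here in full. The norm is the usual one for preconditioned methods \cite{duchi}; see \cite{sharma} for contraction in weighted norms in games. Liang and Stokes \cite{liang} obtained a local linear rate for gradient descent/ascent through singular values, and so also avoided complex eigenvalues.

\paragraph{Other Methods for Local Saddles}
Non-optimal attractors of the gradient method are also studied in \cite{daskalakis,mazumdar}. Mazumdar et al.~\cite{mazumdar} and Gupta et al.~\cite{gupta} remove them with different second-order dynamics, whose stability they express through the spectrum of the Jacobian. The latter paper assumes nonsingular Hessian blocks at every critical point, which implies our Assumption~\ref{ass:nondeg}.

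\section{PRELIMINARIES}

\paragraph{Definition: Locally Optimal Saddles}
Norms without a subscript are Euclidean or spectral. Given $z^*=(x^*,y^*)$, put $\K^*_\gamma=\{(x,y):\|x-x^*\|\le\gamma,\ \|y-y^*\|\le\gamma\}$.

\begin{define}
We call $z^*$ a locally optimal saddle of \eqref{eq:problem} if, for some $\gamma>0$, we have $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ throughout $\K^*_\gamma$. The set of these points is $\Sad$.
\end{define}

\paragraph{Assumptions}
To treat the two players alike, set
\[
H_x=\nabla_x^2f,\qquad H_y=-\nabla_y^2f,\qquad m_i(z)=\lambda_{\min}(H_i(z))\quad(i\in\{x,y\}).
\]
The following part of the smoothness assumption of \cite{adolphs} is in force throughout.

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $f$ is $C^2$, its gradient is $L$-Lipschitz, and $H_i$ is $\rho_i$-Lipschitz, where $L,\rho_x,\rho_y>0$.
\end{assumption}

The function $m_i$ is then $\rho_i$-Lipschitz, being the minimum of $u^\top H_i(z)u$ over unit vectors $u$. Define
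\[
\W=\{z: g(z)=0,\ m_x(z)\ge0,\ m_y(z)\ge0\},\qquad
\W_+=\{z: g(z)=0,\ m_x(z)>0,\ m_y(z)>0\}.
\]
The second derivative test gives
\begin{equation}\label{eq:test}
\W_+\subseteq\Sad\subseteq\W.
\end{equation}
Indeed, $f(x+h,y)-f(x,y)=-g_x^\top h+\frac12h^\top H_xh+o(\|h\|^2)$ is nonnegative for all small $h$ if $g_x=0$ and $m_x>0$, and only if $g_x=0$ and $m_x\ge0$. The same holds for $-f$ in the variable $y$.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
The matrices $H_x$ and $H_y$ are nonsingular on $\W$. Equivalently, $\W_+=\Sad=\W$.
\end{assumption}

\paragraph{Extreme Curvature Direction}
In this notation, the direction $v=(v_x,v_y)$ of \cite{adolphs} is as follows. The block $v_i(z)$ is a multiple of an eigenvector of $H_i(z)$ for the eigenvalue $m_i(z)$, with length and sign chosen so that
\begin{equation}\label{eq:v}
\|v_i(z)\|=\frac{\max\{0,-m_i(z)\}}{2\rho_i},\qquad v_i(z)^\top g_i(z)\ge0.
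\end{equation}
We use only \eqref{eq:v}, so ties may be broken arbitrarily. Note that $\W$ is the set where $g=v=0$. Although $v$ can jump, each $\|v_i\|$ is $\frac12$-Lipschitz, and hence $\|v\|$ is $\frac1{\sqrt2}$-Lipschitz.

\section{UNDESIRED STABILITY AT DEGENERATE POINTS}\label{sec:undesired}

\paragraph{Local Stability}
Let $z^+$ denote the result of one step of \eqref{eq:update} from $z$.

\begin{define}\label{def:stable}
A point $z^*$ is stationary if the step from it is zero. It is stable if, in addition, there are a norm $|\cdot|$ and a number $q<1$ such that $|z^+-z^*|\le q\,|z-z^*|$ for all $z$ near $z^*$.
\end{define}

Trajectories that start near a stable point stay near it and converge to it linearly. The spectral conditions used in \cite{adolphs} follow as well. If the update has Jacobian $I+\eta M$ at a stable point, this matrix has operator norm at most $q$. Its eigenvalues therefore lie in the open unit disk, and those of $M$ have negative real part.

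\paragraph{Example}
Assumption 3 of \cite{adolphs} asks for nonsingular blocks on $\Sad$ rather than on $\W$. To see that this is not enough, take
\[
f(x,y)=ab-\tfrac12b^2-\tfrac14a^4,\qquad a=\tanh x,\quad b=\tanh y.
\]
Every derivative of $f$ is bounded, so all smoothness conditions of \cite{adolphs} hold. A critical point satisfies $a=b=a^3$ with $|a|<1$, so the origin is the only one. It is a strict \emph{maximum} of $f(\cdot,0)$. Thus $\Sad$ is empty, and the assumption of \cite{adolphs} holds vacuously.

Near the origin, $H_x=O(\|z\|^2)$ and $H_y>0$, so $v(z)=O(\|z\|^2)$. A step of plain \method{} is therefore
\[
z^+=\big(x-\eta y,\ y+\eta(x-y)\big)+O(\|z\|^2).
\]
Substituting into the positive definite form $Q(z)=x^2-xy+y^2$ gives
\[
Q(z^+)=(1-\eta+\eta^2)\,Q(z)+O(\|z\|^3).
\]
So the origin is stable for every $\eta\in(0,1)$ without being locally optimal. The underlying effect, that curvature in one player can stabilize both, is studied in \cite{wang}.

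\paragraph{The Correction Loses Nothing}
Under the assumption of \cite{adolphs}, \eqref{eq:test} gives $\Sad=\W_+$. By Lemma~\ref{lem:cancel} below, which needs no non-degeneracy, the set of stationary points is $\W$. The claim that stationary points are locally optimal is therefore true for such an $f$ \emph{if and only if} $f$ satisfies our Assumption~\ref{ass:nondeg}.

\section{EXTREME CURVATURE EXPLOITATION}

The next two lemmas are the two uses of \eqref{eq:square}. In both, $A$ is any symmetric positive definite matrix, not necessarily block diagonal. All proofs are in Appendix~\ref{app}.

\paragraph{Stationarity}
The first lemma says that the step is at least as long as each of its parts.

\begin{lemma}[No cancellation]\label{lem:cancel}
At every point, and for every $\eta>0$,
\begin{equation}\label{eq:cancel}
\|v+\eta Ag\|_{A^{-1}}^2\ \ge\ \|v\|_{A^{-1}}^2+\eta^2g^\top Ag.
\end{equation}
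In particular, the step $v+\eta Ag$ vanishes exactly on $\W$.
\end{lemma}

\paragraph{Stability}
For $z^*\in\W_+$, choose $0<\mu_i\le m_i(z^*)$ and put
\[
\mu=\min\{\mu_x,\mu_y\},\qquad R=\min\{\mu_x/\rho_x,\ \mu_y/\rho_y\}.
\]

\begin{lemma}[Contraction]\label{lem:contract}
Let $z^*\in\W_+$ and $0<\eta<\mu/(L^2\|A\|)$. If $e=z-z^*$ satisfies $\|e\|\le R$, then $v(z)=0$ and
\begin{equation}\label{eq:contract}
\|e+\eta Ag(z)\|_{A^{-1}}\le q_0\|e\|_{A^{-1}},\qquad
q_0^2:=1-\eta\,(\mu-\eta L^2\|A\|)\,\lambda_{\min}(A)<1.
\end{equation}
\end{lemma}

For plain \method{} with $\eta<\mu/L^2$, the closed ball of radius $R$ about $z^*$ is thus invariant, and every trajectory that starts in it obeys
\[
\|z_t-z^*\|^2\le(1-\eta\mu+\eta^2L^2)^t\,\|z_0-z^*\|^2 .
\]
This ball contains $\K^*_\gamma$ for all $\gamma\le R/\sqrt2$, which is the full range of \cite[Lemma 8]{adolphs}.\footnote{Stability in $\K^*_\gamma$ cannot mean that this product of balls is itself invariant. If $f=\frac12x^2+2xy-\frac12y^2$ near the origin, the step from $(\gamma,-\gamma)$ leads to $x=(1+\eta)\gamma$.} Together, the two lemmas give the main theorem.

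\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:nondeg} hold, and let $A_z$ be symmetric positive definite and continuous at $z^*$. For the iteration \eqref{eq:update}, the following are equivalent:
\begin{enumerate}
\item[(a)] $z^*$ is a locally optimal saddle;
\item[(b)] $z^*$ is stable for all sufficiently small $\eta>0$;
\item[(c)] $z^*$ is stationary for some (equivalently, every) $\eta>0$;
\item[(d)] $z^*$ is the limit of a trajectory for some $\eta>0$.
\end{enumerate}
\end{theorem}

Continuity of $A_z$ is no restriction compared with \cite[Lemma 10]{adolphs}. For the equivalence of (a), (b) and (c) we use it only through the relation
\begin{equation}\label{eq:freeze}
(A_z-A_{z^*})\,g(z)=o(\|z-z^*\|)\qquad\text{as }z\to z^*\in\Sad.
\end{equation}
This is precisely the statement that the update has Jacobian $I+\eta A_{z^*}\nabla g(z^*)$ at $z^*$, which the proof in \cite{adolphs} takes as given.

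\paragraph{Escaping From Undesired Saddles}
A step longer than the diameter of a neighbourhood must leave it.

\begin{lemma}[Escape]\label{lem:escape}
Let $0<\gamma\le\|v(z^*)\|/4$. For every $\eta>0$, a step of plain \method{} from any $z\in\K^*_\gamma$ ends outside $\K^*_\gamma$. In particular, $\|z^+-z^*\|>\gamma$.
\end{lemma}

This contains \cite[Lemma 9]{adolphs}, which also assumes $g(z^*)=0$ and whose proof yields a radius below $0.19\,\|v(z^*)\|$.

\section{CURVATURE EXPLOITATION FOR ADAPTIVE GRADIENT STEPS}

In \cite{adolphs}, \textsc{Adagrad} \cite{duchi} is treated as an instance of \eqref{eq:update}. Its matrix
\begin{equation}\label{eq:adagrad}
A_t=\operatorname{diag}_j\Big(\epsilon+\sum_{\tau=0}^t g_j(z_\tau)^2\Big)^{-1/2},\qquad \epsilon>0,\quad 1\le j\le k+d,
\end{equation}
depends on the whole past, however, and not on $z_t$ alone. Since our lemmas concern single steps, they still apply.

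\begin{lemma}\label{lem:adagrad}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:nondeg} hold, and run \eqref{eq:update} with the matrices \eqref{eq:adagrad}.
\begin{enumerate}
\item[(i)] A trajectory is constant if and only if it starts in $\Sad$. If a trajectory converges to a critical point of $f$, that point is in $\Sad$.
\item[(ii)] If $z^*\in\Sad$ and $0<\eta<\mu\sqrt\epsilon/L^2$, there is $q<1$ such that $\|z_t-z^*\|\le q^t\|z_0-z^*\|$ for all $t$, whenever $z_0$ is close enough to $z^*$.
\end{enumerate}
\end{lemma}

\section{CONCLUSION}

The guarantee for curvature exploitation rests on two signs. The field $g$ has nonnegative inner product with the curvature step, and negative inner product with a small displacement from a non-degenerate local saddle. In the norm defined by the preconditioner, one expansion turns these signs into the theorem. Like the original result, ours identifies where the method can converge, and does not assert that every trajectory converges.

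\appendix
\section*{APPENDIX}
\section{Theoretical Analysis}\label{app}

\subsection{Lemma \ref{lem:cancel}}
\begin{proof}
Take $w=v$ in \eqref{eq:square}. The cross term is nonnegative by \eqref{eq:v}, which gives \eqref{eq:cancel}. Hence the step is zero if and only if $v=g=0$.
\end{proof}

\subsection{Lemma \ref{lem:contract}}
\begin{proof}
For $\tau\in[0,1]$ we have $m_i(z^*+\tau e)\ge\mu_i-\tau\rho_iR\ge(1-\tau)\mu$. At $\tau=1$ this gives $v(z)=0$. In the following derivative the two mixed terms $\pm e_x^\top\nabla^2_{xy}f\,e_y$ cancel:
\[
\frac{d}{d\tau}\,e^\top g(z^*+\tau e)=-\sum_{i\in\{x,y\}}e_i^\top H_i(z^*+\tau e)\,e_i\le-(1-\tau)\mu\|e\|^2 .
\]
Since $g(z^*)=0$, integration gives $2e^\top g(z)\le-\mu\|e\|^2$, and smoothness gives $\|g(z)\|\le L\|e\|$. Now take $w=e$ in \eqref{eq:square}:
\[
\|e+\eta Ag(z)\|^2_{A^{-1}}\le\|e\|^2_{A^{-1}}-\eta\,(\mu-\eta L^2\|A\|)\,\|e\|^2 .
\]
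This implies \eqref{eq:contract} because $\|e\|^2\ge\lambda_{\min}(A)\|e\|^2_{A^{-1}}$.
\end{proof}

\subsection{Theorem \ref{thm:main}}
\begin{proof}
Recall that $\W_+=\Sad=\W$. Lemma~\ref{lem:cancel} gives (a)$\Leftrightarrow$(c), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate.

(a)$\Rightarrow$(b). Put $A=A_{z^*}$ and let $\eta<\mu/(L^2\|A\|)$. Relation \eqref{eq:freeze} holds because $A_z\to A$ and $\|g(z)\|\le L\|z-z^*\|$. Combined with Lemma~\ref{lem:contract}, it gives $\|z^+-z^*\|_{A^{-1}}\le(q_0+o(1))\|z-z^*\|_{A^{-1}}$ as $z\to z^*$.

(d)$\Rightarrow$(a). If $z_t\to z^*$, the steps tend to zero and $A_{z_t}\to A_{z^*}\succ0$. By \eqref{eq:cancel}, both $\|v(z_t)\|$ and $\|g(z_t)\|$ tend to zero. These norms are continuous in $z$, so $z^*\in\W=\Sad$.
\end{proof}

\subsection{Lemma \ref{lem:escape}}
\begin{proof}
We have $\|z-z^*\|\le\sqrt2\gamma$, and $\|v\|$ is $\frac1{\sqrt2}$-Lipschitz. By \eqref{eq:cancel} with $A=I$,
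\[
\|z^+-z\|\ge\|v(z)\|\ge\|v(z^*)\|-\gamma\ge3\gamma>2\sqrt2\,\gamma=\operatorname{diam}\K^*_\gamma.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{lem:adagrad}}
\begin{proof}
(i) The first claim is Lemma~\ref{lem:cancel}. Suppose that $z_t\to z^*$ and $g(z^*)=0$. Since $\|A_t\|\le\epsilon^{-1/2}$, we get $v(z_t)=z_{t+1}-z_t-\eta A_tg(z_t)\to0$. By continuity of $\|v\|$, it follows that $z^*\in\W=\Sad$.

(ii) Apply Lemma~\ref{lem:contract} with $A=\epsilon^{-1/2}I$, so that \eqref{eq:contract} holds in the Euclidean norm. Choose $\delta>0$ with $q:=q_0+\eta L\delta<1$, and then $\sigma>0$ with $\epsilon^{-1/2}-(\epsilon+\sigma)^{-1/2}\le\delta$. Write $e_t=z_t-z^*$, and assume $\|e_0\|\le R$ and $L^2\|e_0\|^2\le(1-q^2)\sigma$.

Suppose that $\|e_\tau\|\le q^\tau\|e_0\|$ for all $\tau\le t$. Summing a geometric series gives $\sum_{\tau\le t}\|g(z_\tau)\|^2\le\sigma$, so $\|A_t-A\|\le\delta$. Also $\|e_t\|\le R$, so $v(z_t)=0$ and
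\[
\|e_{t+1}\|\le\|e_t+\eta Ag(z_t)\|+\eta\delta\|g(z_t)\|\le(q_0+\eta L\delta)\|e_t\|=q\|e_t\|.
\]
The claim follows by induction.
\end{proof}

\end{document}
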